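\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\HH}{\mathbb H}
\newcommand{\GG}{\mathbb G}
\newcommand{\XX}{\mathbb X}
\newcommand{\TT}{\mathbb T}
\newcommand{\PP}{\mathrm P}
\newcommand{\EE}{\mathrm E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Coverage of sparse variational Gaussian process posteriors\\ with arbitrary inducing variables}
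\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the frequentist coverage of $L^2$-credible balls in sparse variational Gaussian process regression. Nieman, Szab\'o and van Zanten determined it up to constants for $o(\sqrt{n/\log n})$ population spectral features with bounded eigenfunctions. We prove a zero-one law with the exact threshold for inducing variables of any type and number. We also prove a coverage bound that holds for all choices simultaneously, including those made after seeing the responses. For priors of regularity $\alpha$ in dimension $d$, we identify exactly the functions that are covered, up to a constant inflation, by every member of three families of approximations. They form the Besov space $B^\alpha_{2,\infty}$ for spectrally accurate inducing variables, the H\"older space $C^\alpha$ for arbitrary inducing points of a periodic Mat\'ern prior, and $B^{\alpha+d/2}_{2,\infty}$ for arbitrary inducing variables. On the closure of the smooth functions in these spaces, shrinking balls need no inflation. In particular, a sparse ball can miss a function that the true posterior covers, although the two radii are asymptotically equal.
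\end{abstract}

\section{Introduction}

The posterior in Gaussian process (GP) regression takes of the order $n^3$ operations to compute from $n$ observations. The variational method of Titsias \cite{titsias} lowers this to $nm^2$ by passing the information in the data through $m$ inducing variables. These may be spectral features of the prior, but more often they are function values at points that are placed on a grid, sampled from the design or fitted to the responses. The credible sets of the approximation are then reported as error bars. It is therefore important to know for which inducing variables, and for which regression functions, these sets contain the truth.

For the true posterior, coverage has been studied in the white noise model \cite{knapik} and in regression \cite{yang,hadji}. For the sparse approximation, Nieman, Szab\'o and van Zanten \cite{nsz22} suggested on the basis of simulations that coverage carries over from the true posterior. In \cite[Theorem 9]{nsz23} they proved a trichotomy for $L^2$-credible balls, in terms of a ratio $R_n$ of mean squared error to posterior spread. The ball covers if $R_n\to0$. It covers after inflation by any $M_n\to\infty$ if $R_n$ is bounded, and it fails if $R_n\to\infty$. Their theorem requires that the inducing variables are the first $m$ coefficients in the eigenbasis of the prior, that this basis and the truth are uniformly bounded, and that $m^2n^{-1}\log n\to0$. They expected the conclusions to hold more widely, and supported this numerically for three other methods.

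The other results that we know of address different sets or different questions. Travis and Ray \cite{travis} find the limiting coverage of pointwise intervals for a Brownian motion prior with eigenvector features and a regular design. Vakili et al.\ \cite{vakili} give inflated pointwise bounds for truths in the reproducing kernel Hilbert space (RKHS). Durastanti \cite{durastanti} proves a coverage dichotomy for truncated spectral priors on the sphere. The papers \cite{ns25,stankewitz} concern contraction rates, and \cite{burt,xun} concern the Kullback-Leibler divergence to the true posterior.

In this paper we treat credible balls for arbitrary inducing variables. Several tools come from earlier work. The variational mean is a ridge estimator on a subspace, and a projection of the true posterior mean \cite{wild,nsz23,xun}. The comparison of regularised empirical and population norms is standard in kernel regression \cite{rudi,fischer}. For inducing points we use polynomial norming sets \cite{wendland} and the idea of DeVore and Ron \cite{devore} of using wavelets to obtain error bounds that follow the local density of the points. Asking for the largest class on which a method works is the maxiset point of view \cite{kp}.

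\paragraph{Contributions.}
\begin{itemize}
\item We replace the trichotomy of \cite{nsz23} by a zero-one law with the exact threshold, for any inducing variables chosen from the design (Theorem~\ref{t:law}). The truth only needs to be square integrable. For Mat\'ern priors of any regularity there is no condition on $m$ or on the eigenfunctions.
\item We give a coverage bound for all inducing variables simultaneously (Theorem~\ref{t:sim}). It applies to any rule that selects them from the responses, and it yields coverage without inflation.
\item We characterise the truths that are covered by all spectrally accurate methods, by all sets of inducing points, and by all inducing variables (Theorem~\ref{t:max}). The three classes are different.
\item We prove coverage without inflation for the four methods compared numerically in \cite{nsz23} (Corollary~\ref{c:four}). We show that for general inducing points coverage does not carry over from the true posterior (Corollary~\ref{c:hole}).
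\end{itemize}
The prior and the noise variance are not estimated from the data, and the results specific to inducing points are proved for the Mat\'ern prior on the torus.

\paragraph{Outline.} Section~\ref{s:model} describes the approximation and the quantities that govern it. Section~\ref{s:uq} contains the three theorems, which are applied to particular methods in Section~\ref{s:ex}. The theorems and lemmas are proved in Appendix~\ref{s:proofs} and the corollaries in Appendix~\ref{s:cor}.

\paragraph{Notation.} The relation $a\lesssim b$ means $a\le Cb$ for a constant that depends neither on $n$ nor on the inducing variables, and $a\asymp b$ means $a\lesssim b\lesssim a$. Without a subscript, $\|\cdot\|$ and $\ip{\cdot,\cdot}$ refer to $L^2(\mu)$, and $\|\cdot\|$ is also the operator norm. We write $\ip{g,h}_n=n^{-1}\sum_ig(x_i)h(x_i)$. A statement about all subspaces holds with probability tending to one if it holds on measurable events with that property.

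\section{Sparse variational Gaussian process regression}\label{s:model}

Under $\PP_0$ we observe
\[
y_i=f_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n,
\]
where $x_i\sim\mu$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ are all independent and $f_0\in L^2(\mu)$. The prior is a centered GP with a measurable kernel $k$ and separable RKHS $\HH$, such that $\int k(x,x)\,d\mu(x)<\infty$. Let $k_x=k(x,\cdot)$, let $\iota:\HH\to L^2(\mu)$ be the inclusion, and let $T=\iota\iota^*$ be the covariance operator, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\varphi_j$. We fix $\sigma>0$ and $\gamma\in(0,1)$, and put
\[
t=\sigma^2/n,\qquad \|h\|_{(\theta)}^2=\|h\|^2+\theta\|h\|_\HH^2,\qquad \|h\|_{(n,t)}^2=\|h\|_n^2+t\|h\|_\HH^2.
\]

\subsection{Inducing variables as subspaces}

Inducing variables are linear functionals $u_1,\dots,u_m$ of the process $f$. The variational posterior depends on them only through the space $S\subset\HH$ spanned by the functions $x\mapsto\operatorname{cov}(f(x),u_j)$. A finite set $Z$ of inducing points gives $S_Z=\spn\{k_z:z\in Z\}$. The population spectral features $u_j=\ip{f,\varphi_j}$ give $\spn(\varphi_1,\dots,\varphi_m)$.

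Let $P_S$ be the orthogonal projection of $\HH$ onto $S$, and let $\hat\Sigma=n^{-1}\sum_ik_{x_i}\otimes k_{x_i}$. The variational posterior is the Gaussian law on $L^2(\mu)$ with mean and covariance operator
\begin{equation}\label{e:vp}
\hat f_S=\arg\min_{h\in S}\Big\{\frac1n\sum_{i=1}^n(y_i-h(x_i))^2+t\|h\|_\HH^2\Big\},\qquad
\hat\Gamma_S=t\,\iota(P_S\hat\Sigma P_S+t)^{-1}\iota^*.
\end{equation}
The first formula is \cite[Lemma 1]{nsz23}. The second is the covariance formula of \cite{titsias}, see \cite[Section 2.1]{nsz23}, written in an orthonormal basis of $S$. We use \eqref{e:vp} for every closed subspace $S$, so that $S=\HH$ gives the true posterior. The credible ball is
\[
C_S=\{f:\|f-\hat f_S\|\le\rho_S\},
\]
where $\rho_S$ is such that the ball has variational posterior mass $1-\gamma$.

\subsection{Bias, variance and spread}

Define $T_S=\iota P_S\iota^*$ and $T_S^\perp=T-T_S$. The latter is the prior covariance given the inducing variables, and
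\begin{equation}\label{e:resid}
\|T_S^\perp\|=\sup\{\|h\|^2:P_Sh=0,\ \|h\|_\HH\le1\}.
\end{equation}
Let $F_S=T_S(T_S+t)^{-1}$. Replacing $\hat\Sigma$ in \eqref{e:vp} by its expectation $\Sigma=\iota^*\iota$ turns $\hat\Gamma_S$ into $\Gamma_S=tF_S+T_S^\perp$. We define the squared bias, the variance and the spread by
\[
B_S=\|f_0-F_Sf_0\|^2,\qquad W_S=t\tr F_S^2,\qquad V_S=\tr\Gamma_S=t\tr F_S+\tr T_S^\perp.
\]
Note that $W_S\le V_S$. For population spectral features these are the quantities $B_n,W_n,V_n$ of \cite{nsz23}, apart from factors $\sigma^2$. Let $r_S$ be the $(1-\gamma)$-quantile of $\|G\|$ for $G\sim\mathcal N(0,\Gamma_S)$. The next lemma is proved in Section~\ref{p:spread}.

\begin{lemma}\label{l:spread}
There is a constant $C$, depending only on $\gamma$, such that for every closed subspace $S$
\begin{gather}
V_\HH\vee\tr T_S^\perp\le V_S\le V_\HH+\tr T_S^\perp,\qquad C^{-1}V_S\le r_S^2\le CV_S,\label{e:V}\\
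|r_S-V_S^{1/2}|\le C(t+\|T_S^\perp\|)^{1/2},\qquad r_S\ge V_\HH^{1/2}-Ct^{1/2}.\label{e:r}
\end{gather}
\end{lemma}

To control the random design we use, for a closed subspace $\GG\subset\HH$, the function
\[
N_\GG(\theta)=\sup\{h(x)^2:h\in\GG,\ \|h\|_{(\theta)}\le1,\ x\text{ arbitrary}\}.
\]

\begin{ass}\label{a:design}
The kernel and the deterministic space $\GG$, which may both depend on $n$, satisfy $nV_\HH\to\infty$ and $N_\GG(t')\,n^{-1}\log n\to0$, where $t'=t(1\wedge V_\HH^{1/2})$.
\end{ass}

Since $nV_\HH=\sigma^2\sum_j\lambda_j/(\lambda_j+t)$, the first condition holds for every fixed kernel of infinite rank, and also for the rescaled priors of \cite{nsz23}. In the setting of that paper one takes $\GG=\spn(\varphi_1,\dots,\varphi_m)$. Then $N_\GG\lesssim m$, and the second condition only asks that $mn^{-1}\log n\to0$. We shall see in Section~\ref{s:max} that for Mat\'ern priors one can take $\GG=\HH$.

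Let $\tilde f_S$ be the minimiser in \eqref{e:vp} with $f_0(x_i)$ in place of $y_i$. The following lemma is proved in Section~\ref{p:design}.

\begin{lemma}\label{l:design}
Let Assumption~\ref{a:design} hold, and let $f_0$, which may depend on $n$, satisfy $\|f_0\|\lesssim1$. There are numbers $\delta_n\to0$ and events $\Omega_n$, determined by the design and with $\PP_0(\Omega_n)\to1$, on which
\begin{equation}\label{e:norms}
\big|\|h\|_n^2-\|h\|^2\big|\le\delta_n\|h\|_{(t)}^2\qquad\text{for all }h\in\GG
\end{equation}
and, for all closed subspaces $S\subset\GG$,
\begin{equation}\label{e:design}
|\rho_S/r_S-1|\le\delta_n,\qquad\|\tilde f_S-F_Sf_0\|\lesssim\delta_n(B_S+V_\HH)^{1/2}.
\end{equation}
\end{lemma}

\section{Uncertainty quantification}\label{s:uq}

\subsection{A zero-one law}

We first let $S$ be a measurable function of the design and of auxiliary randomness that is independent of the data. The proof of the theorem is in Section~\ref{p:law}.

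\begin{theorem}\label{t:law}
Under the conditions of Lemma~\ref{l:design}, let $S\subset\GG$ be such a subspace and put
\[
R_S=\frac{B_S+W_S}{r_S^2}.
\]
Then
\begin{equation}\label{e:law}
\frac{\|\hat f_S-f_0\|^2}{\rho_S^2}=R_S+o_{\PP_0}(1+R_S).
\end{equation}
In particular, for all $M,\epsilon>0$,
\[
\PP_0(R_S\le M^2-\epsilon)-o(1)\le\PP_0(\|\hat f_S-f_0\|\le M\rho_S)\le\PP_0(R_S\le M^2+\epsilon)+o(1).
\]
\end{theorem}

For deterministic $S$, the coverage of $C_S$ thus tends to one if $\limsup R_S<1$ and to zero if $\liminf R_S>1$. The theorem leaves open only the boundary value $1$. As $r_S^2\asymp V_S$, the expansion \eqref{e:law} contains all three statements of \cite[Theorem 9]{nsz23} for priors with $nV_\HH\to\infty$.

If $\|T_S^\perp\|=o(V_S)$, then \eqref{e:r} allows us to replace $r_S^2$ by $V_S$. For population spectral features the criterion then becomes explicit, because
\[
B_S+W_S-V_S=\sum_{j\le m}\Big(\frac t{\lambda_j+t}\Big)^2\big(\ip{f_0,\varphi_j}^2-\lambda_j\big)+\sum_{j>m}\big(\ip{f_0,\varphi_j}^2-\lambda_j\big).
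\]
So coverage is decided by comparing a weighted energy of the truth with its prior expectation.

\subsection{Simultaneous coverage}

Inducing variables that are fitted to the responses can align with the noise, and then $W_S$ no longer describes the stochastic error. The next theorem bounds this effect over all subspaces. Its proof is in Section~\ref{p:sim}.

\begin{theorem}\label{t:sim}
Let the conditions of Lemma~\ref{l:design} hold with $\GG=\HH$, and put
\[
\kappa_n=\tfrac12\big(1+\sqrt{W_\HH/V_\HH}\big)\le1.
\]
There is a constant $C$, depending only on $\gamma$, with the following property. For every $\epsilon>0$, with probability tending to one, all closed subspaces $S\subset\HH$ satisfy $\rho_S\ge(1-\epsilon)\rho_\HH$ and
\begin{equation}\label{e:sim}
\|\hat f_S-f_0\|\le\Big(\kappa_n+\epsilon+C\sqrt{B_S/V_S}\Big)\rho_S.
\end{equation}
\end{theorem}

Hence no sparse credible ball is asymptotically smaller than the true one. If $\limsup\kappa_n<1$, the noise alone cannot push the truth out of any of them, and coverage reduces to the deterministic question whether $B_S/V_S$ is small.

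\subsection{The functions that are covered}\label{s:max}

We now answer this question for priors of regularity $\alpha>0$ in dimension $d$. Throughout we write $s=\alpha+d/2$.

\begin{ass}\label{a:poly}
The kernel is fixed, $(\varphi_j)$ is an orthonormal basis of $L^2(\mu)$, $\lambda_j\asymp j^{-2s/d}$, and $N_\HH(\theta)\lesssim\theta^{-d/(2s)}$ for $\theta\le1$.
\end{ass}

The last condition holds for $k(x,y)=\sum_j\lambda_j\varphi_j(x)\varphi_j(y)$ with uniformly bounded $\varphi_j$, as in \cite[Section 5.1]{nsz23}. The assumption also holds for Mat\'ern priors on a bounded Lipschitz domain or on the torus, if the design density is bounded above and away from zero. There $\HH$ is the Sobolev space $H^s$, and the bound on $N_\HH$ follows from the Gagliardo-Nirenberg inequality $\|h\|_\infty\lesssim\|h\|^{1-d/(2s)}\|h\|_{H^s}^{d/(2s)}$.

Under Assumption~\ref{a:poly},
\begin{equation}\label{e:poly}
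V_\HH\asymp n^{-\alpha/s},\qquad V_\HH-W_\HH=t\sum_j\frac{t\lambda_j}{(\lambda_j+t)^2}\asymp n^{-\alpha/s},\qquad\text{so}\quad\limsup\kappa_n<1.
\end{equation}
With $a=d/(2s)\in(0,1)$ we have $N_\HH(t')\lesssim n^{a(3-a)/2}$ and $a(3-a)<2$. Hence Assumption~\ref{a:design} holds with $\GG=\HH$, for every $\alpha>0$.

The Sobolev space $\cS^\beta$ and the Besov space $\cB^\beta\supset\cS^\beta$ are defined by the norms
\[
\|f\|_{\cS^\beta}^2=\sum_jj^{2\beta/d}\ip{f,\varphi_j}^2,\qquad\|f\|_{\cB^\beta}^2=\sup_{i\ge1}\,i^{2\beta/d}\sum_{j\ge i}\ip{f,\varphi_j}^2.
\]
By the \emph{periodic Mat\'ern model} we mean the following case. The domain is $\TT^d=\mathbb R^d/\mathbb Z^d$, the measure $\mu$ has a density $p$ that is bounded above and away from zero, and
\[
k(x,y)=\sum_{\omega\in\mathbb Z^d}(1+4\pi^2|\omega|^2)^{-s}e^{2\pi\mathrm i\omega\cdot(x-y)}.
\]
Here $\HH=H^s$ and $TL^2(\mu)=H^{2s}$, so interpolation gives $\cS^\beta=H^\beta$ and $\cB^\beta=B^\beta_{2,\infty}$ for $0<\beta<2s$. We write $C^\alpha=B^\alpha_{\infty,\infty}(\TT^d)$ for the H\"older-Zygmund space.

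We consider three families $\cF$ of subspaces, each paired with a function space $\XX$.
\begin{enumerate}
\item[(a)] \emph{Spectrally accurate inducing variables.} For a fixed $L\ge1$, the family consists of all finite-dimensional $S$ with $\|T_S^\perp\|\le L(\lambda_{\dim S+1}+t)$, and $\XX=\cB^\alpha$.
\item[(b)] \emph{All inducing points.} In the periodic Mat\'ern model, the family consists of the spaces $S_Z$ for all finite $Z\subset\TT^d$, and $\XX=C^\alpha$.
\item[(c)] \emph{All inducing variables.} The family consists of all finite-dimensional $S$, and $\XX=\cB^{\alpha+d/2}$.
\end{enumerate}
Let $\XX_0$ be the closure of $TL^2(\mu)$ in $\XX$. It contains $\cS^\alpha$ in case (a), every $C^\beta$ with $\beta>\alpha$ in case (b), and the RKHS in case (c). The proof of the next theorem is in Section~\ref{p:max}.

\begin{theorem}\label{t:max}
Let Assumption~\ref{a:poly} hold and fix $f_0\in L^2(\mu)$. In each of the cases (a), (b), (c) the following statements hold.
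\begin{enumerate}
\item If $f_0\in\XX_0$, then there is $\epsilon>0$ such that
\[
\PP_0(f_0\in C_S\text{ for all }S\in\cF\text{ with }\rho_S\le\epsilon)\to1.
\]
\item If $f_0\in\XX$, then, for a constant $C$ that does not depend on $f_0$,
\[
\PP_0\big(\|\hat f_S-f_0\|\le(1+C\|f_0\|_\XX)\rho_S\text{ for all }S\in\cF\big)\to1.
\]
\item If $f_0\notin\XX$, then there are deterministic $S_n\in\cF$ with $\rho_{S_n}\to0$ in probability and
\[
\PP_0(\|\hat f_{S_n}-f_0\|\le M\rho_{S_n})\to0\qquad\text{for every }M>0.
\]
\end{enumerate}
Statement 1 holds uniformly over compact subsets of $\XX_0$, and statement 2 over bounded subsets of $\XX$.
\end{theorem}

In case (b), for instance, a truth in $C^\beta$ with $\beta>\alpha$ lies in the ordinary credible ball however the inducing points were placed or trained, provided that the ball shrinks. On the Sobolev scale the same guarantee needs $d/2$ more derivatives than the prior has.

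The positive statements rest on two bias bounds, proved in Sections~\ref{p:bias} and~\ref{p:points}. The first is a form of the rate doubling argument of \cite{schaback}. The second involves no condition on the spacing of the points.

\begin{lemma}\label{l:bias}
Under Assumption~\ref{a:poly}, for $0<\beta<2s$ and every closed subspace $S$,
\[
\|(\id-F_S)T\|\le t+\|T_S^\perp\|,\qquad B_S\lesssim\|f_0\|_{\cB^\beta}^2(t+\|T_S^\perp\|)^{\beta/s}.
\]
\end{lemma}

\begin{lemma}\label{l:points}
In the periodic Mat\'ern model, for $t\le1$ and every finite $Z\subset\TT^d$,
\[
B_{S_Z}\lesssim\|f_0\|_{C^\alpha}^2\big(t^{\alpha/s}+\tr T_{S_Z}^\perp\big).
\]
\end{lemma}

\section{Examples}\label{s:ex}

\subsection{Four choices of inducing variables}

Let $K=[k(x_i,x_j)]_{i,j\le n}$. The empirical spectral features are $u_j=\sum_iv_{j,i}f(x_i)$, where $v_1,\dots,v_m$ are the leading eigenvectors of $K$. The fixed-size determinantal point process ($m$-DPP) selects $m$ design points with probability proportional to the corresponding principal minor of $K$. For these two methods we assume $m<n$.

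\begin{corollary}\label{c:four}
Let Assumption~\ref{a:poly} hold and let $m\to\infty$ at any rate. Then $\PP_0(f_0\in C_S)\to1$ in each of the following cases:
\begin{enumerate}
\item population or empirical spectral features, and $f_0\in\cS^\alpha$;
\item an equidistant grid of $m$ inducing points in the periodic Mat\'ern model, and $f_0\in\cS^\alpha$;
\item $m$-DPP inducing points in the periodic Mat\'ern model, and $f_0\in\cS^\beta$ for some $\beta>\alpha$.
\end{enumerate}
In the first two cases $\rho_S\asymp n^{-\alpha/(d+2\alpha)}+m^{-\alpha/d}$ with probability tending to one.
\end{corollary}

For population spectral features, \cite[Corollary 11]{nsz23} uses a diverging inflation factor, unless $\beta>\alpha$ and $m$ is too small for the radius to be of order $n^{-\alpha/(d+2\alpha)}$. Here no inflation is needed, also when the radius has the minimax order for $\cS^\alpha$. This agrees with the behaviour of the true posterior in the white noise model \cite{knapik}.

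\subsection{A grid with a gap}

One small gap in a grid can destroy coverage without any first-order effect on the radius.

\begin{corollary}\label{c:hole}
In the periodic Mat\'ern model there are a function $f_0\in\bigcap_{\beta<\alpha+d/2}\cS^\beta$ and cubes $Q_n$, with volume tending to zero, such that the following holds. Let $Z_n$ be any equidistant grids with $|Z_n|/n^{d/(d+2\alpha)}\to\infty$.
\begin{enumerate}
\item The balls $C_\HH$ and $C_{S_{Z_n}}$ contain $f_0$ with probability tending to one.
\item For $S=S_{Z_n\setminus Q_n}$ we have $\rho_S/\rho_\HH\to1$ and $\|\hat f_S-f_0\|/\rho_S\to\infty$ in probability.
\end{enumerate}
\end{corollary}

This truth is bounded and is smoother than the prior in the Sobolev sense. So neither the suggestion of \cite{nsz22} nor the coverage of such truths in \cite{nsz23} extends to all inducing points.

\appendix

\section{Proof of the theorems and lemmas}\label{s:proofs}

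If $G\sim\mathcal N(b,\Gamma)$ in a separable Hilbert space, then $\EE\|G\|^2=\|b\|^2+\tr\Gamma$ and
\begin{equation}\label{e:gauss}
\operatorname{var}\|G\|^2=2\tr\Gamma^2+4\ip{b,\Gamma b}\le4\|\Gamma\|\,\EE\|G\|^2,\qquad\EE\big(\|G\|-(\EE\|G\|^2)^{1/2}\big)^2\le4\|\Gamma\|.
\end{equation}
The second bound follows from the first and $|x-y|\le|x^2-y^2|/y$ for $x\ge0$, $y>0$.

\subsection{Proof of Theorem~\ref{t:law}}\label{p:law}

We condition on the design and on $S$, and work on $\Omega_n$. Write $\hat f_S=\tilde f_S+\xi_S$. By the normal equations, $\xi_S\in S$ is determined by
\begin{equation}\label{e:xi}
\ip{\xi_S,h}_{(n,t)}=\frac1n\sum_i\varepsilon_ih(x_i),\qquad h\in S.
\end{equation}
Equip $S$ with $\ip{\cdot,\cdot}_{(t)}$, and let $D$ and $\hat D$ be the operators that represent the forms $\ip{\cdot,\cdot}$ and $\ip{\cdot,\cdot}_n$. Then $D=(P_S\Sigma P_S+t)^{-1}P_S\Sigma P_S$ has the same nonzero eigenvalues as $F_S$. By \eqref{e:norms}, $\Delta=\hat D-D$ has norm at most $\delta_n$.

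The right side of \eqref{e:xi} equals $\ip{\chi,h}_{(t)}$ with $\chi\sim\mathcal N(0,t\hat D)$. Thus $\xi_S=(\id+\Delta)^{-1}\chi$ has covariance $t\tilde D$, where
\[
\tilde D=(\id+\Delta)^{-1}\hat D(\id+\Delta)^{-1},\qquad\|\tilde D-D\|\lesssim\delta_n.
\]
As an element of $L^2(\mu)$, the vector $\xi_S$ therefore has a covariance operator of norm $O(t)$ and of trace
\[
t\tr(D\tilde D)=t\tr D^2+O(\delta_n)\,t\tr D=W_S+O(\delta_nV_S).
\]
By \eqref{e:design} and \eqref{e:V} we have $\|\tilde f_S-f_0\|^2=B_S+O(\delta_n)(B_S+V_S)$. So $\|\hat f_S-f_0\|^2$ has conditional mean $B_S+W_S+O(\delta_n)(B_S+V_S)$. By \eqref{e:gauss} its conditional variance is $O(t)(B_S+V_S)$. Since $t/V_S\le t/V_\HH\to0$, Chebyshev's inequality gives
\begin{equation}\label{e:loss}
\|\hat f_S-f_0\|^2=B_S+W_S+o_{\PP_0}(B_S+V_S).
\end{equation}
Dividing by $\rho_S^2=(1+O(\delta_n))r_S^2\asymp V_S$ proves \eqref{e:law}. The bounds on the coverage follow directly.\qed

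\subsection{Proof of Theorem~\ref{t:sim}}\label{p:sim}

By \eqref{e:r}, \eqref{e:design} and $t=o(V_\HH)$, on $\Omega_n$ we have
\begin{equation}\label{e:radii}
\rho_\HH=(1+o(1))V_\HH^{1/2},\qquad\inf_S\rho_S\ge(1-o(1))V_\HH^{1/2}.
\end{equation}
This proves the claim about the radii.

By \eqref{e:xi}, $\xi_S$ is the projection of $\xi_\HH$ onto $S$ with respect to $\ip{\cdot,\cdot}_{(n,t)}$. It therefore lies on the sphere with diameter $[0,\xi_\HH]$, that is, $\|\xi_S-\xi_\HH/2\|_{(n,t)}=\|\xi_\HH\|_{(n,t)}/2$. Let $\chi,D,\hat D$ be as in the preceding proof, for $S=\HH$. On $\Omega_n$ we have $\|h\|\le(1-\delta_n)^{-1/2}\|h\|_{(n,t)}$ for all $h\in\HH$, and $\|\xi_\HH\|_{(n,t)}\le(1-\delta_n)^{-1/2}\|\chi\|_{(t)}$. Hence
\begin{equation}\label{e:sphere}
\sup_S\|\xi_S\|\le\frac12\|\xi_\HH\|+\frac{\|\chi\|_{(t)}}{2(1-\delta_n)}.
\end{equation}
By \eqref{e:loss} with $f_0=0$, we have $\|\xi_\HH\|^2=W_\HH+o_{\PP_0}(V_\HH)$. Next, $\tr\hat D$ is an average of $n$ i.i.d.\ variables, namely the squared norms of the evaluations at the $x_i$. They take values in $[0,N_\HH(t')]$ and have mean $\tr D=V_\HH/t\to\infty$. The variance of $\tr\hat D$ is thus at most $N_\HH(t')\tr D/n$, and $t\tr\hat D=(1+o_{\PP_0}(1))V_\HH$. Since $\|\hat D\|\le2$ on $\Omega_n$, \eqref{e:gauss} gives $\|\chi\|_{(t)}=(1+o_{\PP_0}(1))V_\HH^{1/2}$.

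So the right side of \eqref{e:sphere} equals $(\kappa_n+o_{\PP_0}(1))V_\HH^{1/2}$. Together with \eqref{e:design} this yields
\[
\|\hat f_S-f_0\|\le2B_S^{1/2}+(\kappa_n+o_{\PP_0}(1))V_\HH^{1/2},
\]
where the remainder does not depend on $S$. Now \eqref{e:sim} follows from \eqref{e:radii} and $\rho_S^2\asymp V_S$.\qed

\subsection{Proof of Theorem~\ref{t:max}}\label{p:max}

\emph{Statement 2.} By \eqref{e:sim} and \eqref{e:poly} it suffices to show that
\begin{equation}\label{e:key}
\|(\id-F_S)f\|^2\lesssim\|f\|_\XX^2V_S,\qquad f\in\XX,\ S\in\cF.
\end{equation}
In case (c) this follows from Lemma~\ref{l:bias} with $\beta=s$, since $t+\|T_S^\perp\|\lesssim V_S$. In case (b) it follows from Lemma~\ref{l:points}, \eqref{e:V} and \eqref{e:poly}. For case (a), note that if $\dim S\le m$, then $T_S\le T$ has rank at most $m$, so $\tr T_S^\perp\ge\sum_{j>m}\lambda_j$. Therefore
\begin{equation}\label{e:Vlow}
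V_S\gtrsim n^{-\alpha/s}+(m+1)^{-2\alpha/d}\asymp(t+\lambda_{m+1})^{\alpha/s},
\end{equation}
and Lemma~\ref{l:bias} with $\beta=\alpha$ gives \eqref{e:key}.

\emph{Statement 1.} Given $\eta>0$, write $f_0=Tg+f_1$ with $\|f_1\|_\XX\le\eta$. By Lemma~\ref{l:bias} and \eqref{e:key},
\[
B_S^{1/2}\lesssim(t+\|T_S^\perp\|)\|g\|+\eta V_S^{1/2}\lesssim\big(\|g\|V_S^{1/2}+\eta\big)V_S^{1/2}.
\]
On $\Omega_n$, the bound $\rho_S\le\epsilon$ implies $V_S^{1/2}\lesssim\epsilon$. Choosing first $\eta$ and then $\epsilon$ small makes the factor in \eqref{e:sim} less than one. On a compact subset of $\XX_0$ finitely many $g$ suffice. The claims on uniformity follow, because Theorem~\ref{t:sim} allows $f_0$ to depend on $n$.

\emph{Statement 3.} It suffices to find subspaces $S^{(l)}$ that belong to $\cF$ for every $n$ and satisfy
\begin{equation}\label{e:bad}
\tr T^\perp_{S^{(l)}}\to0,\qquad\dist(f_0,S^{(l)})^2/\tr T^\perp_{S^{(l)}}\to\infty\qquad(l\to\infty),
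\end{equation}
where the distance is taken in $L^2(\mu)$. Indeed, these traces are positive and $V_\HH\to0$. So we can take $S_n=S^{(l_n)}$ with $l_n\to\infty$ so slowly that eventually $V_\HH\le\tr T_{S_n}^\perp$. Then $\rho_{S_n}^2\lesssim\tr T_{S_n}^\perp$ on $\Omega_n$, whereas $\|\hat f_{S_n}-f_0\|\ge\dist(f_0,S_n)$.

In case (a), the ratio in \eqref{e:bad} for $S=\spn(\varphi_1,\dots,\varphi_m)$ is of the order $m^{2\alpha/d}\sum_{j>m}\ip{f_0,\varphi_j}^2$. This is unbounded when $f_0\notin\cB^\alpha$.

In case (c), let $w_i=\sum_{2^i\le j<2^{i+1}}\ip{f_0,\varphi_j}\varphi_j$. If $f_0\notin\cB^s$, then $\|w_i\|^2/\lambda_{2^i}$ is unbounded, since otherwise a geometric series would bound $\|f_0\|_{\cB^s}$. For $w_i\ne0$ and $m\ge2^{i+1}$ take
\[
S=\{h\in\spn(\varphi_1,\dots,\varphi_m):\ip{h,w_i}=0\}.
\]
Then $\dist(f_0,S)\ge\|w_i\|$. Moreover, $S$ is the $\HH$-orthogonal complement of $\iota^*w_i$ in the span, so for large $m$
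\[
\tr T_S^\perp=\frac{\|Tw_i\|^2}{\ip{w_i,Tw_i}}+\sum_{j>m}\lambda_j\le2\lambda_{2^i}.
\]
This gives \eqref{e:bad} along a subsequence.

In case (b) we use the notation of Section~\ref{p:points}. If $f_0\notin C^\alpha$, then by \eqref{e:holder} there is a sequence of wavelets with $\ell_\psi^s|(\cL f_0)_\psi|\to\infty$, and necessarily $\ell_\psi\to0$. Statement 2 of Lemma~\ref{l:grid}, with a spacing $\eta$ such that $\eta^{2\alpha}\le\ell_\psi^{2s}$, gives \eqref{e:bad}.\qed

\subsection{Proof of Lemma~\ref{l:spread}}\label{p:spread}

Since $T_S\le T$, we have $t\tr F_S\le V_\HH$, which is the upper bound for $V_S$. Put $\Gamma^-=tF_S+tT_S^\perp(T_S^\perp+t)^{-1}$. Then $\Gamma^-\le\Gamma_S$ and $\|\Gamma^-\|\le2t$. The operator $(T+t)^{-1}$ is bounded above by both $(T_S+t)^{-1}$ and $(T_S^\perp+t)^{-1}$, so
\[
V_\HH=t\tr\big(T_S(T+t)^{-1}\big)+t\tr\big(T_S^\perp(T+t)^{-1}\big)\le\tr\Gamma^-\le V_S.
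\]
By \eqref{e:gauss} and Chebyshev's inequality, the $(1-\gamma)$-quantile of the norm under $\mathcal N(0,\Gamma)$ is within $C\|\Gamma\|^{1/2}$ of $(\tr\Gamma)^{1/2}$. It is increasing in $\Gamma$, because the ordered eigenvalues are. Taking $\Gamma=\Gamma_S$ and $\Gamma=\Gamma^-$ gives \eqref{e:r}. Finally $r_S^2\le V_S/\gamma$ by Markov's inequality and, as in \cite[Section A.3]{nsz23},
\[
1-\gamma\le e\,\EE\exp(-\|G\|^2/r_S^2)\le e(1+2V_S/r_S^2)^{-1/2},\qquad G\sim\mathcal N(0,\Gamma_S).
\]
This gives the lower bound for $r_S^2$.\qed

\subsection{Proof of Lemma~\ref{l:design}}\label{p:design}

Let $N=1\vee N_\GG(t')$ and $\delta=\delta_n=(Nn^{-1}\log n)^{1/4}$, and write $\mathbb Dg=n^{-1}\sum_ig(x_i)-\int g\,d\mu$. Let $g_0$ minimise $\|f_0-g\|^2+t'\|g\|_\HH^2$ over $\GG$. We define $\Omega_n$ as the event that, for all $g,h\in\GG$,
\begin{equation}\label{e:Omega}
|\mathbb D(gh)|\le\delta\|g\|_{(t')}\|h\|_{(t')},\qquad|\mathbb D((f_0-g_0)h)|\le\delta\|f_0-g_0\|\,\|h\|_{(t')}.
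\end{equation}

\emph{The probability of $\Omega_n$.} Equip $\GG$ with $\ip{\cdot,\cdot}_{(t')}$ and let $\zeta_x$ represent evaluation at $x$, so that $\|\zeta_x\|_{(t')}^2\le N$. The centered average of the vectors $(f_0-g_0)(x_i)\zeta_{x_i}$ has expected squared norm at most $N\|f_0-g_0\|^2/n$. So the second inequality in \eqref{e:Omega} fails with probability at most $N/(n\delta^2)\to0$.

For the first we use the matrix Bernstein inequality \cite[Theorem 7.7.1]{tropp}. It states that independent centered symmetric matrices with $\|X_i\|\le N$ and $\sum_i\EE X_i^2\le\mathsf V$ satisfy
\[
\PP\Big(\Big\|\sum_iX_i\Big\|\ge y\Big)\le8\,\frac{\tr\mathsf V}{\|\mathsf V\|}\exp\Big(-\frac{y^2/2}{\|\mathsf V\|+Ny/3}\Big),\qquad y\ge\|\mathsf V\|^{1/2}+N/3.
\]
The operator $D'=\EE\,\zeta_{x_1}\otimes\zeta_{x_1}$ satisfies $0\le D'\le\id$ and $\tr D'\le N$. Take $X_i=\zeta_{x_i}\otimes\zeta_{x_i}-D'$, $y=n\delta$ and $\mathsf V=nN(D'+e_0\otimes e_0)$ for a unit vector $e_0$. Then $nN\le\|\mathsf V\|\le2nN$ and $\tr\mathsf V/\|\mathsf V\|\le N+1$. Apply the inequality to the compressions to increasing finite-dimensional subspaces that contain $e_0$, and pass to the limit. For large $n$ the first inequality in \eqref{e:Omega} thus fails with probability at most
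\[
8(N+1)e^{-n\delta^2/(5N)}=8(N+1)n^{-1/(5\delta^2)}\to0.
\]

\emph{The radius.} As $t'\le t$, \eqref{e:Omega} implies \eqref{e:norms}. Hence $P_S\hat\Sigma P_S+t$ lies between $(1-\delta)(P_S\Sigma P_S+t)$ and $(1+\delta)(P_S\Sigma P_S+t)$. It follows that $(1+\delta)^{-1}\Gamma_S\le\hat\Gamma_S\le(1-\delta)^{-1}\Gamma_S$. Monotonicity of the quantile gives $|\rho_S/r_S-1|\le\delta$ once $\delta\le1/2$.

\emph{The bias.} Since $g_0$ is a minimiser, every $g\in\GG$ satisfies
\[
\|f_0-g\|^2+t'\|g\|_\HH^2=\|f_0-g_0\|^2+t'\|g_0\|_\HH^2+\|g-g_0\|_{(t')}^2.
\]
Writing $f_0-g=(f_0-g_0)+(g_0-g)$ and using \eqref{e:Omega}, we obtain
\begin{equation}\label{e:unif}
|\mathbb D((f_0-g)h)|\le\sqrt2\,\delta\big(\|f_0-g\|^2+t'\|g\|_\HH^2\big)^{1/2}\|h\|_{(t)},\qquad g,h\in\GG.
\end{equation}
Let $f_S$ minimise $\|f_0-h\|^2+t\|h\|_\HH^2$ over $S$. Then $\iota f_S=F_Sf_0$ and
\begin{equation}\label{e:normal}
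\ip{f_0-f_S,h}=t\ip{f_S,h}_\HH,\qquad h\in S.
\end{equation}
Taking $h=f_S$ gives $t\|f_S\|_\HH^2\le B_S^{1/2}\|f_0\|$. By the choice of $t'$,
\[
t'\|f_S\|_\HH^2\le\|f_0\|(V_\HH B_S)^{1/2}\lesssim B_S+V_\HH.
\]
By \eqref{e:normal} and the normal equations for $\tilde f_S$, we have $\ip{\tilde f_S-f_S,h}_{(n,t)}=\mathbb D((f_0-f_S)h)$ for $h\in S$. Take $h=\tilde f_S-f_S$. Then \eqref{e:norms} and \eqref{e:unif} give $(1-\delta)\|h\|_{(t)}\lesssim\delta(B_S+V_\HH)^{1/2}$, which completes the proof.\qed

\subsection{Proof of Lemma~\ref{l:bias}}\label{p:bias}

Put $\theta=t+\|T_S^\perp\|$. The first bound follows from $(\id-F_S)T=tF_S+(\id-F_S)T_S^\perp$ and $0\le F_S\le\id$. For an integer $j_0\ge1$, split $f_0$ into its components with $j\ge j_0$ and $j<j_0$. Then
\[
B_S\le2\sum_{j\ge j_0}\ip{f_0,\varphi_j}^2+2\theta^2\sum_{j<j_0}\lambda_j^{-2}\ip{f_0,\varphi_j}^2\lesssim\|f_0\|_{\cB^\beta}^2\big(j_0^{-2\beta/d}+\theta^2j_0^{(4s-2\beta)/d}\big),
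\]
where the second sum is bounded over dyadic blocks, using $\beta<2s$. Since $\theta\lesssim1$, we can choose $j_0\asymp\theta^{-d/(2s)}$.\qed

\subsection{Proof of Lemma~\ref{l:points}}\label{p:points}

\emph{Wavelets.} Fix an integer $q>2s$ and a periodised Daubechies basis $\{\psi\}$ of $L^2(\TT^d,dx)$ of regularity greater than $q$. Each $\psi$ has a scale $\ell_\psi=2^{-i}$ with $i\ge0$, where the constant function has scale $1$. It is supported in a cube $Q_\psi$ of side at most $A\ell_\psi$, for a constant $A$, and its derivatives of order $j\le q$ are $O(\ell_\psi^{-j-d/2})$. A cube of side $\ell$ meets $O(1+(2^i\ell)^d)$ of the cubes $Q_\psi$ of scale $2^{-i}$. With $g_\psi=\int g\psi\,dx$, for $|\tau|\le2s$,
\[
\|g\|_{H^\tau}^2\asymp\sum_\psi\ell_\psi^{-2\tau}g_\psi^2,\qquad\|g\|_{B^\tau_{\infty,\infty}}\asymp\sup_\psi\ell_\psi^{-\tau-d/2}|g_\psi|;
\]
see \cite[Section 4.3]{gn}. The Fourier multiplier $\cL$ with symbol $(1+4\pi^2|\omega|^2)^s$ is an isomorphism from $B^\alpha_{\infty,\infty}$ onto $B^{\alpha-2s}_{\infty,\infty}$; see \cite[Chapter 3]{st}. So for $f\in L^2$, with both sides possibly infinite,
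\begin{equation}\label{e:holder}
\|f\|_{C^\alpha}\asymp\sup_\psi\ell_\psi^s|(\cL f)_\psi|.
\end{equation}

\emph{Local oscillations.} For a half-open dyadic cube $I\subset[0,1)^d$ of side $\ell_I$, let $\osc(g,I)$ be the uniform distance on $I$ from $g$ to the polynomials of degree less than $q$. We need the classical bound
\begin{equation}\label{e:osc}
\sum_I\ell_I^{d-2\tau}\osc(g,I)^2\lesssim\|g\|_{H^\tau}^2,\qquad\tau\in\{s,2s\},
\end{equation}
where the sum runs over all dyadic cubes. To prove it, let $g_i$ be the part of the wavelet series of scale $2^{-i}$, with $L^2(dx)$-norm $b_i$, and let $\ell_I=2^{-j}$. Using a Taylor polynomial if $i\le j$ and the zero polynomial otherwise,
\[
\osc(g_i,I)\lesssim2^{-q(j-i)_+}\,2^{id/2}\max\{|g_\psi|:\ell_\psi=2^{-i},\ Q_\psi\cap I\ne\emptyset\}.
\]
Each such $Q_\psi$ meets $O(2^{d(j-i)_+})$ dyadic cubes of side $2^{-j}$. By the triangle inequality,
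\[
2^{j\tau}\Big(\sum_{\ell_I=2^{-j}}\ell_I^d\osc(g,I)^2\Big)^{1/2}\lesssim\sum_{i\le j}2^{-(q-\tau)(j-i)}2^{i\tau}b_i+\sum_{i>j}2^{-(\tau-d/2)(i-j)}2^{i\tau}b_i.
\]
As $d/2<\tau<q$, Young's convolution inequality gives \eqref{e:osc}.

\emph{Dense cubes.} Let $\Lambda$ be a large power of two. Call a dyadic cube $I$ \emph{dense} if each of its $\Lambda^d$ dyadic subcubes of side $\ell_I/\Lambda$ contains a point of $Z$. Polynomials $P$ of degree less than $q$ satisfy $\sup_I|\nabla P|\lesssim\ell_I^{-1}\sup_I|P|$. So we can fix $\Lambda=\Lambda(d,q)$ such that $\sup_I|P|\le2\max_{Z\cap I}|P|$ on dense cubes. If $h$ vanishes on $Z$, this gives $\sup_I|P|\le2\sup_I|h-P|$, and hence
\begin{equation}\label{e:dense}
\sup_I|h|\le3\osc(h,I)\qquad\text{if $I$ is dense and }h|_Z=0.
\end{equation}
Write $S=S_Z$. We have $\tr T_S^\perp=\int\pi_Z^2\,d\mu$, where
\[
\pi_Z(x)=\|k_x-P_Sk_x\|_\HH=\sup\{|h(x)|:\|h\|_\HH\le1,\ h|_Z=0\}.
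\]
If $I$ is not dense, take a rescaled smooth bump that is supported in an empty subcube and equals one on the concentric cube of half the side. Its squared $H^s$-norm is $O(\ell_I^{d-2s})=O(\ell_I^{-2\alpha})$. Together with \eqref{e:osc} and \eqref{e:dense}, this shows that
\begin{equation}\label{e:power}
\sup_I\pi_Z^2\lesssim\ell_I^{2\alpha}\quad\text{if $I$ is dense},\qquad\int_I\pi_Z^2\,d\mu\gtrsim\ell_I^{2s}\quad\text{otherwise}.
\end{equation}

\emph{A partition adapted to $Z$.} Put $\ell_0=t^{1/(2s)}$ and $U=t^{\alpha/s}+\tr T_S^\perp$. Starting from $[0,1)^d$, split a cube into its $2^d$ children whenever it is dense and has side greater than $\ell_0$. This ends in a finite partition $\cW$. Every $J\in\cW$ has $\ell_J>\ell_0/2$, and either $\ell_J\le\ell_0$ or $J$ is not dense. In the first case $\ell_J^{2s}\le t^{\alpha/s}\ell_J^d$, and in the second case \eqref{e:power} applies. Therefore
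\begin{equation}\label{e:U}
\sum_{J\in\cW}\ell_J^{2s}\lesssim U,\qquad|\cW|\lesssim\ell_0^{-d},\qquad t\ell_0^{-d}\le U.
\end{equation}
If no cube is split, then $U\gtrsim1$ and the lemma follows from $B_S\le\|f_0\|^2$. So we may assume that every $J\in\cW$ has a dense parent $J'$.

\emph{Duality.} Assume $\|f_0\|_{C^\alpha}=1$. With $f_S$ as in \eqref{e:normal}, put $w=f_0-f_S$ and
\[
\cE=\ip{f_0,w}=B_S+t\|f_S\|_\HH^2,\qquad g=\iota^*w=\cL^{-1}(pw),\qquad v=tf_S.
\]
Then $\|g\|_{H^{2s}}^2\lesssim\cE$ and $\|v\|_{H^s}^2\le t\cE$. Taking $h=k_z$ in \eqref{e:normal} shows that $g-v$ vanishes on $Z$. By \eqref{e:holder},
\begin{equation}\label{e:dual}
\cE=\int f_0\,\cL g\,dx=\sum_\psi(\cL f_0)_\psi\,g_\psi\lesssim\sum_\psi\ell_\psi^{-s}|g_\psi|.
\end{equation}
We show that the last sum is $O(\sqrt{U\cE})$. This gives $B_S\le\cE\lesssim U$, as required.

Call $\psi$ \emph{fine} if $Q_\psi$ meets some $J\in\cW$ with $\ell_J\ge\ell_\psi$, and \emph{coarse} otherwise. Since $2s>d$,
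\[
\sum_{\psi\text{ fine}}\ell_\psi^{2s}\lesssim\sum_{J\in\cW}\ \sum_{i:2^{-i}\le\ell_J}(2^i\ell_J)^d2^{-2si}\lesssim U.
\]
By the Cauchy-Schwarz inequality, the fine wavelets contribute $O(\sqrt U\|g\|_{H^{2s}})=O(\sqrt{U\cE})$ to \eqref{e:dual}.

For the coarse wavelets write $g=v+(g-v)$. Their scales exceed $\ell_0/2$, so there are $O(\ell_0^{-d})$ of them, and
\[
\sum_{\psi\text{ coarse}}\ell_\psi^{-s}|v_\psi|\lesssim\ell_0^{-d/2}\|v\|_{H^s}\le\sqrt{U\cE}.
\]
A coarse wavelet that is nonzero at a point $x\in J\in\cW$ has $\ell_\psi>\ell_J$. Hence $\sum_{\psi\text{ coarse}}\ell_\psi^{-s}|\psi(x)|\lesssim\ell_J^{-s-d/2}$. Applying \eqref{e:dense} on the parents,
\begin{align*}
\sum_{\psi\text{ coarse}}\ell_\psi^{-s}|(g-v)_\psi|
&\lesssim\sum_{J\in\cW}\ell_J^{d/2-s}\sup_J|g-v|\\
&\lesssim\sum_{J\in\cW}\ell_J^s\cdot\ell_J^{d/2-2s}\osc(g,J')+\sum_{J\in\cW}\ell_J^{d/2-s}\osc(v,J')\\
&\lesssim\sqrt U\,\|g\|_{H^{2s}}+|\cW|^{1/2}\|v\|_{H^s}\lesssim\sqrt{U\cE}.
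\end{align*}
The last line uses the Cauchy-Schwarz inequality, \eqref{e:osc}, \eqref{e:U} and the fact that a cube has $2^d$ children.\qed

\medskip
The same tools give the bounds for grids that are used in the other proofs.

\begin{lemma}\label{l:grid}
In the periodic Mat\'ern model the following statements hold.
\begin{enumerate}
\item If every dyadic cube of side $\eta=2^{-j}$ contains a point of $Z$, then $\|T_{S_Z}^\perp\|\lesssim\eta^{2s}$.
\item Let $\ell_\psi$ be small enough, and let $Z$ be an equidistant grid of spacing $\eta\le\ell_\psi$ with the points in $Q_\psi$ removed. Then
\[
\tr T_{S_Z}^\perp\lesssim\ell_\psi^{2s}+\eta^{2\alpha},\qquad\dist(f_0,S_Z)\gtrsim\ell_\psi^{2s}|(\cL f_0)_\psi|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In statement 1 we may assume $\Lambda\eta\le1$. All dyadic cubes of side $\Lambda\eta$ are dense. If $h|_Z=0$, then summing \eqref{e:dense} over these cubes and using \eqref{e:osc} gives $\|h\|^2\lesssim\eta^{2s}\|h\|_\HH^2$. Now apply \eqref{e:resid}.

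In statement 2, every cube of side at least $(A+3)\ell_\psi$ contains a grid point outside $Q_\psi$. So \eqref{e:power} gives $\pi_Z^2\lesssim\ell_\psi^{2\alpha}$ everywhere. The dyadic cubes with side in $[\Lambda\eta,2\Lambda\eta)$ that do not meet $Q_\psi$ are dense, and they cover all but a set of volume $O(\ell_\psi^d)$. On them $\pi_Z^2\lesssim\eta^{2\alpha}$. Integration gives the first bound.

For $z\in Z$ we have $\int k_z\,\cL\psi\,dx=\psi(z)=0$. So for every $h\in S_Z$,
\[
|(\cL f_0)_\psi|=\Big|\int(f_0-h)\,\cL\psi\,dx\Big|\lesssim\|f_0-h\|\,\ell_\psi^{-2s},
\]
which is the second bound.
\end{proof}

\section{Proof of the corollaries}\label{s:cor}

\subsection{Proof of Corollary~\ref{c:four}}

\emph{Cases 1 and 2.} We show that on $\Omega_n$
\begin{equation}\label{e:acc}
\|T_S^\perp\|\lesssim\lambda_{m+1}+t.
\end{equation}
Then $S$ belongs to the family (a). Since $T_S^\perp\le T$, we also have $\tr T_S^\perp\le\sum_j(\lambda_j\wedge\|T_S^\perp\|)\lesssim\|T_S^\perp\|^{\alpha/s}$. With \eqref{e:V} and \eqref{e:Vlow} this gives the stated order of $\rho_S$, which tends to zero. Coverage then follows from statement 1 of Theorem~\ref{t:max}.

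For population spectral features $\|T_S^\perp\|=\lambda_{m+1}$. For the grid, \eqref{e:acc} follows from Lemma~\ref{l:grid}. For empirical spectral features, $S$ is spanned by the leading eigenvectors of $\hat\Sigma$. If $\delta_n\le1/2$, then \eqref{e:norms} gives $\hat\Sigma\le(3\Sigma+t)/2$. So the $(m+1)$-th eigenvalue of $\hat\Sigma$ is at most $(3\lambda_{m+1}+t)/2$. For $h$ with $P_Sh=0$ and $\|h\|_\HH\le1$, a second use of \eqref{e:norms} gives
\[
\|h\|^2\le2\|h\|_n^2+t\le3\lambda_{m+1}+2t.
\]
This is \eqref{e:acc}, by \eqref{e:resid}.

\emph{Case 3.} We may assume $\beta<2s$. Let $\bar m=m\wedge n^{d/(2s)}$, and choose $\epsilon\in(0,1)$ with $(1-\epsilon)\beta>\alpha$. Partition the torus into equal dyadic cubes of volume of the order $\bar m^{\epsilon-1}$. We show that, with probability tending to one, each of them contains an inducing point. Then Lemmas~\ref{l:grid} and~\ref{l:bias} and \eqref{e:Vlow} give
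\[
B_S\lesssim\bar m^{-2(1-\epsilon)\beta/d}=o(\bar m^{-2\alpha/d})=o(V_S),
\]
and coverage follows from Theorem~\ref{t:sim} and \eqref{e:poly}.

By Chernoff's bound, with probability tending to one every cube contains $\gtrsim n\bar m^{\epsilon-1}$ design points. Condition on such a design in $\Omega_n$. The matrix $K$ is almost surely positive definite, so there is $\theta>0$ for which $\mathsf K=K(K+n\theta)^{-1}$ has trace $m$. Its diagonal is given by
\[
n\mathsf K_{ii}=\ip{k_{x_i},(\hat\Sigma+\theta)^{-1}k_{x_i}}_\HH=\sup_{h\ne0}\frac{h(x_i)^2}{\|h\|_n^2+\theta\|h\|_\HH^2}.
\]
If $\theta\ge t$, then by \eqref{e:norms} we may replace $\|h\|_n^2$ by $\int h^2\,dx$, up to constant factors. Thus
\[
n\mathsf K_{ii}\asymp\sum_\omega\big(1+\theta(1+4\pi^2|\omega|^2)^s\big)^{-1}.
\]
The right side does not depend on $i$, so $n\mathsf K_{ii}\asymp m$. If $\theta<t$, comparison with $\theta=t$ gives $n\mathsf K_{ii}\gtrsim n^{d/(2s)}$. In both cases $\mathsf K_{ii}\gtrsim\bar m/n$.

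Let $Y\subset\{1,\dots,n\}$ be the determinantal process with marginal kernel $\mathsf K$. We use three standard facts \cite{kt}. The $m$-DPP is the law of $Y$ given $|Y|=m$. The size $|Y|$ is a sum of independent Bernoulli variables and has mean $\tr\mathsf K=m$. For every index set $E$,
\[
\PP(Y\cap E=\emptyset)=\det(\id-\mathsf K_E)\le\exp\Big(-\sum_{i\in E}\mathsf K_{ii}\Big).
\]
If such a Bernoulli sum has an integer mean, then the mean is its mode \cite{darroch}. As $\PP(|Y|\le2m)\ge1/2$, it follows that $\PP(|Y|=m)\ge1/(4m+2)$. So the probability that the $m$-DPP misses some cube is $O(m\bar m\exp(-c\bar m^\epsilon))$ for some $c>0$. This tends to zero, because $m\le\bar m^{2s/d}$.\qed

\subsection{Proof of Corollary~\ref{c:hole}}

Choose one wavelet $\psi_i$ of each scale $2^{-i}$, and put
\[
f_0=\cL^{-1}\sum_{i\ge1}i\,2^{is}\psi_i.
\]
For $0\le\beta<s$ we have $\|f_0\|_{H^\beta}^2\asymp\sum_ii^22^{2i(\beta-s)}<\infty$. Taking $\alpha<\beta<s$ in Lemma~\ref{l:bias} gives $B_\HH=o(V_\HH)$. So $C_\HH$ covers by Theorem~\ref{t:sim}, and $C_{S_{Z_n}}$ covers by Corollary~\ref{c:four}.

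Choose $i_n\to\infty$ with $i_n2^{-2si_n}\asymp n^{-\alpha/s}\asymp V_\HH$, and let $Q_n=Q_{\psi_{i_n}}$. The spacing $\eta$ of $Z_n$ is $o(n^{-1/(2s)})$, and so it is eventually smaller than $2^{-i_n}$. For $S=S_{Z_n\setminus Q_n}$, Lemma~\ref{l:grid} gives
\[
\tr T_S^\perp\lesssim2^{-2si_n}+\eta^{2\alpha}=o(V_\HH),\qquad\|\hat f_S-f_0\|^2\ge\dist(f_0,S)^2\gtrsim i_n^22^{-2si_n}\asymp i_nV_\HH.
\]
By the first bound and Lemmas~\ref{l:spread} and~\ref{l:design}, both $\rho_S$ and $\rho_\HH$ equal $(1+o(1))V_\HH^{1/2}$ on $\Omega_n$. The second bound then completes the proof.\qed

\end{document}
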